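# A Graph Homophily Measure That Is Monotone Under Both Edge Changes and Random Rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

A homophily measure quantifies how strongly the edges of a graph follow its node labels. Mironov and Prokhorenkova constructed a measure with seven desirable properties and proposed an eighth, *randomization monotonicity*: rewiring some of the edges at random should move the measure toward its baseline. We determine how far their result can be improved in this direction for undirected graphs. First, with four classes, no function of the intra-class edge counts and class degrees has all eight properties. This excludes edge, adjusted and unbiased homophily, and every combination of them. Second, the eight properties are nevertheless compatible: we construct a single measure that has all of them, for every number of classes and with no exceptional cases.

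## 1 Introduction

Graphs with labeled nodes are commonly divided into *homophilic* ones, whose edges tend to stay inside classes, and *heterophilic* ones, whose edges tend to cross between classes. A *homophily measure* turns this distinction into a number. Popular measures often disagree, so Platonov et al. [1] proposed comparing them by their formal properties. Mironov and Prokhorenkova [2] extended the list to seven properties and constructed *unbiased homophily*, which has all seven on undirected graphs.

In an appendix, [2] proposes one more property. If a fraction of the edges is redrawn at random with the degrees kept fixed, the graph should look closer to neutral than before. This *randomization monotonicity* is suggested there as a possible substitute for ordinary monotonicity on directed graphs. It is just as natural for undirected graphs, where one may hope to keep both. Whether this is possible is not addressed in [2].

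We first show that the known approach cannot achieve it. Random rewiring can move unbiased homophily from $-0.6$ to a positive value, and no other formula in the same statistics has all eight properties. Our main result is a measure that does. It is defined through an optimization problem that uses the edge counts between all pairs of classes.

To sum up, the existence theorem of [2] extends to all eight properties, but only for measures that use more information than unbiased homophily does.

## 2 Background on Homophily Measures

We use the setting of [2]. An undirected, possibly weighted, graph with $m$ classes is represented by its *normalized class adjacency matrix* $C$. Here $c_{ii}$ is the fraction of edges inside class $i$, and $2c_{ij}$ is the fraction between classes $i\ne j$. A measure is a function on symmetric non-negative matrices whose entries sum to $1$ and that have at least two non-zero entries.

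Let $a_i=\sum_j c_{ij}$ be the *class degrees*. Redrawing all edges at random gives $\operatorname{rand}(C)=(a_ia_j)_{ij}$. Redrawing a fraction $1-t$ of them gives
$$C_t=tC+(1-t)\operatorname{rand}(C).$$
We write $[x]_+=\max\{x,0\}$ and denote matrix units by $E_{ij}$.

**Edge homophily** is $e=\sum_i c_{ii}$.

**Adjusted homophily** [1, 3] is $h_{adj}=(e-\sum_i a_i^2)/(1-\sum_i a_i^2)$.

**Unbiased homophily** [2] is
$$h^{\alpha}_{unb}=\frac{(\sum_i\sqrt{c_{ii}})^2-1}{(\sum_i\sqrt{c_{ii}})^2+1-2e}+\alpha\min\Big\{\sum_i\sqrt{c_{ii}},\,1\Big\}.$$

**Balanced homophily** [1] is, up to normalization,
$$S=\sum_i s_i-1,\qquad s_i=c_{ii}/a_i,$$
with $s_i=0$ for an empty class. It corresponds to balanced accuracy, whose properties are analyzed in [4]. It is the starting point of our construction.

Axioms involving a random benchmark are also studied in assortative matching; see [5] and the references there. Those axiom systems differ from the one below. To our knowledge, [2] has the strongest published existence theorem for the present one.

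## 3 Desirable Properties of Homophily Measures

All the following definitions are from [2].

1. **Continuity.** For every $m$, $h$ is continuous in $C$.
2. **Maximal agreement.** $h\le R_{max}$, with equality iff $e=1$.
3. **Minimal agreement.** $h\ge R_{min}$, with equality iff $e=0$.
4. **Constant baseline.** $h(\operatorname{rand}(C))=R_{base}$ for all $C$.
5. **Monotonicity.** If $e<1$, increasing some $c_{ii}$ and renormalizing strictly increases $h$. If $e>0$, so does decreasing some $c_{ij}=c_{ji}$, $i\neq j$, and renormalizing.
6. **Empty class tolerance.** Appending a zero row and column does not change $h$.
7. **Class symmetry.** Renaming the classes does not change $h$.
8. **Randomization monotonicity.** Let $0\le t<1$. If $h(C)<R_{base}$, then $h(C)<h(C_t)\le R_{base}$. If $h(C)>R_{base}$, then $h(C)>h(C_t)\ge R_{base}$.

For $\alpha>0$, the measure $h_{unb}^\alpha$ has Properties 1–7 [2].

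**Example.** Let $c_{12}=c_{21}=0.4$ and $c_{33}=c_{44}=0.1$. Then $h^0_{unb}(C)=-0.6$, while $h^0_{unb}(C_{0.1})\approx0.05$. Pure noise has turned a heterophilic graph into a homophilic one.

## 4 Limits of the Known Approach

The failure in this example is not specific to one formula. The following theorem is proved in Appendix A.

**Theorem 4.1.** *On four classes, no measure that depends only on $(c_{ii})_i$ and $(a_i)_i$ has continuity, constant baseline, monotonicity and randomization monotonicity.*

All the measures of Section 2 have this form. The number four is optimal: with at most three classes, the diagonal and the degrees determine $C$, and Theorem 5.1 below applies.

## 5 Homophily Measure Having All Eight Properties

### 5.1 Discounted Balanced Homophily

The function $S$ is weakly monotone and satisfies $S(C_t)=tS(C)$. However, adding an arbitrarily small isolated class raises it by $1$. We remove this jump by allowing classes to be discounted at a price.

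Delete the empty classes and put
$$r_{ij}=\frac{c_{ij}}{a_ia_j},\qquad r_i=r_{ii},\qquad z_{ij}=r_i+r_j-2r_{ij}.$$
Then $z_{ii}=0$ and $S=\frac12\sum_{i,j}a_ia_jz_{ij}$. Passing from $C$ to $C_t$ preserves $a$ and multiplies $z$ by $t$.

We fix four positive absolute constants in the following order: $\kappa$ small, $\varepsilon$ small, $\Lambda$ large, and $b_0$ small. Each is chosen in terms of the earlier ones. Put $\lambda=1-\kappa$. Let $M$ be a large integer and $L=10M$.

**Definition 1.** A *plan* for $C$ consists of levels and samples.

* *Levels.* Each class $i$ is split into masses $\alpha_{in}\ge0$, $0\le n\le M$, with $\sum_n\alpha_{in}=a_i$ and
$$b:=\sum_{i,n}\alpha_{in}(2^n-1)\le b_0.$$
* *Samples.* For $p=0,\dots,L$, put $\bar p=\max\{p,1\}$. Sample $p$ takes mass $\beta^p_{i\ell}\ge0$ from class $i$ with *reach* $\ell\in\{\bar p,\dots,L\}$, subject to
$$\sum_\ell\beta^p_{i\ell}\le a_i,\qquad \sum_i\sum_{\ell'\ge\ell}\beta^p_{i\ell'}=q_p\lambda^{2(\ell-\bar p)}.$$
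Here $q_p=\lambda^{2p}$ for $p\ge1$, while $q_0\ge\varepsilon$ is chosen as part of the plan.

Let $\mathbb E$ denote expectation over independent *atoms* $x=(i,n)$ and $y$ drawn from $(\alpha_{in})$. Atoms inherit $r$ and $z$ from their classes. Write $n_x$ for the level of $x$, and put $\varphi_x=\lambda^{n_x}$ and $u_{xy}=\min\{\varphi_x,\varphi_y\}$. Define
$$G=\tfrac12\mathbb E\,u_{xy}z_{xy},\qquad N=\tfrac12\mathbb E\,u_{xy}|z_{xy}|,$$
$$Z_i^\ell=\mathbb E_y\,z_{iy}\mathbf 1[n_y<\ell],\qquad R_p=\sum_{i,\ell}\beta^p_{i\ell}Z_i^\ell.$$

**Definition 2.** Let $\varepsilon_0=10$ and $\varepsilon_p=\varepsilon$ for $p\ge1$. The *value* of a plan is
$$\Phi=G+\Lambda bN+\sum_{p=0}^L\varepsilon_pR_p.$$
Let $F_M(C)$ be the minimum value of a plan, and let $F(C)=\lim_{M\to\infty}F_M(C)$.

**Interpretation.** The term $G$ is $S$ with level $n$ discounted by $\lambda^n$. A tiny class can be sent to a deep level almost for free, which gives continuity. The price $\Lambda bN$ scales with $z$, so $F(C_t)=tF(C)$.

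Discounting alone can reward an edge between a discounted class and a class with small $r_i$. The samples prevent this. Without discounting, $R_p/q_p$ is a lower-tail average of $r_i$ plus $S-1$, so it gives extra weight to classes with small $r_i$. Such averages are known as conditional value-at-risk [6]. The reaches let a sample detect these classes even when their neighbors are heavily discounted.

### 5.2 The Measure

Put
$$S_k=\sum_i\min\{s_i,kc_{ii}\}-1,\qquad H=\sum_{k\ge1}2^{-k}[S_k]_+ .$$
Let $Q=F$ if $F\le0$. If $F>0$, let $Q=\min\{1,F/(1-e)\}$, with $Q=1$ when $e=1$. As in Coleman's index [7], we normalize the two signs separately:
$$h_*(C)=\begin{cases}\dfrac{F}{e-F}&\text{if }F\le0,\\[3mm]\dfrac{QH}{QH+1-e}&\text{if }F>0.\end{cases}$$

**Theoretical guarantees.** The following theorem is proved in Appendices B–E.

**Theorem 5.1.** *The measure $h_*$ is well defined and has Properties 1–8, with $R_{max}=1$, $R_{base}=0$ and $R_{min}=-1$. Moreover, $h_*(C_t)$ has the same sign as $h_*(C)$ for all $0<t\le1$.*

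| | continuity | max agr. | min agr. | baseline | monotonicity | empty class | symmetry | rand. monot. |
|---|---|---|---|---|---|---|---|---|
| $e$ | ✓ | ✓ | ✓ | ✗ | ✓ | ✓ | ✓ | ✗ |
| $h_{adj}$ | ✓ | ✓ | ✗ | ✓ | ✗ | ✓ | ✓ | ✓ |
| $h^\alpha_{unb}$, $\alpha>0$ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✗ |
| $h_*$ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |

## 6 Conclusion

On undirected graphs, randomization monotonicity can be added to the seven properties of [2] without giving up any of them. A measure that achieves this must depend on how the heterophilic edges are distributed among pairs of classes. Our construction is an existence result: we give neither a closed formula nor an efficient algorithm for $h_*$. Finding a measure with the same properties that is convenient in practice remains open.

## References

[1] O. Platonov, D. Kuznedelev, A. Babenko, L. Prokhorenkova. Characterizing graph datasets for node classification: homophily–heterophily dichotomy and beyond. NeurIPS, 2023.

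[2] M. Mironov, L. Prokhorenkova. Revisiting graph homophily measures. Learning on Graphs, PMLR 269, 2025. arXiv:2412.09663.

[3] M. E. J. Newman. Mixing patterns in networks. Physical Review E 67, 2003.

[4] M. Gösgens, A. Zhiyanov, A. Tikhonov, L. Prokhorenkova. Good classification measures and how to find them. NeurIPS, 2021.

[5] K. Imamura, S. Otani, T. Sugano, K. Yokote. Measuring assortativeness: axiomatic foundations and evidence from a Japanese marriage agency platform. arXiv:2512.21465.

[6] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. Journal of Risk 2, 2000.

[7] J. S. Coleman. Relational analysis: the study of social organizations with survey methods. Human Organization 17, 1958.

[8] J. Gauvin, F. Dubeau. Differential properties of the marginal function in mathematical programming. Mathematical Programming Study 19, 1982.

## Appendix A. Proof of Theorem 4.1

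Let $A=(1-2\eta)/2$. Let $C$ have entries
$$c_{11}=c_{22}=A/4,\qquad c_{12}=c_{21}=3A/4,\qquad c_{33}=c_{44}=\eta,$$
and zeros elsewhere. For $\eta=0$, removing heterophilic edges turns $C$ into a random matrix, so $h(C)<R_{base}$. By continuity, this also holds for some fixed $\eta>0$. Randomization monotonicity then gives $h(C_t)\le R_{base}$.

For small $t>0$, form $C'$ from $C_t$ as follows, keeping the matrix symmetric. Add $tA/3$ to each of $c_{13},c_{14},c_{23},c_{24}$, and subtract $2tA/3$ from $c_{12}$ and from $c_{34}$. All entries remain positive. The diagonal and the degrees are unchanged, so $h(C')\le R_{base}$.

We have $c'_{12}=c'_{11}-tA/6$ and $c'_{34}<c'_{33}$. Also,
$$c'_{13}=(1-t)A\eta+\frac{tA}3,\qquad \sqrt{c'_{11}c'_{33}}\ge(1-t)A\eta+\frac{tA}2-O(t^2).$$
Hence $c'_{ij}<\sqrt{c'_{ii}c'_{jj}}$ for all $i\ne j$ when $t$ is small. So $C'$ is obtained by removing heterophilic edges from the random matrix proportional to $(\sqrt{c'_{ii}c'_{jj}})_{ij}$. Thus $h(C')>R_{base}$, a contradiction. ∎

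## Appendix B. Proof of Theorem 5.1

Constants in $O(\cdot)$ are absolute. Those in $O_\kappa(\cdot)$ may depend on $\kappa$, and those in $O_*(\cdot)$ on $\kappa$ and $\varepsilon$. None depends on $m$, $M$, $\Lambda$ or $b_0$. Since $b_0$ is chosen last, $\theta:=\Lambda b$ and every $O_*(b)$ term are as small as we wish.

Put $\psi_x=2^{n_x}-1$. Since $\varphi\ge(1+\psi)^{-1/2}$, Jensen's inequality gives
$$\mathbb E\,\varphi_x\mathbf 1[x\in A]\ge\tfrac12\Pr(A)^{3/2}\tag{1}$$
for every set $A$ of atoms. We also use throughout that
$$-2r_{ij}\le z_{ij}\le r_i+r_j,\qquad \sum_ja_jr_{ij}=1.$$
In particular, $G\ge-1$ and $R_p\ge-2q_p$.

**Lemma B.1.** *The limit $F$ exists, is continuous, and satisfies $F(C_t)=tF(C)$. If $S\le0$, then $F\le S$. If $e=1$, then $F>0$. Each $F_M$ is continuous on the matrices with a given set of non-empty classes.*

*Proof.* A plan for $M$ extends to any $M'>M$ by splitting reach $L$ into longer reaches and adding the missing samples. This adds at most $\max|z_{ij}|\sum_{p>L}q_p$ to its value. Since $F_M$ is bounded below, it converges.

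The constraints involve only $a$, and $\Phi$ is positively homogeneous in $z$. Hence $F(C_t)=tF(C)$.

Putting all mass at level $0$ and taking $\beta^p_{i\ell}$ proportional to $a_i$ gives $\Phi=S(1+2\sum_p\varepsilon_pq_p)$. So $F_M\le S$ when $S\le0$. If $e=1$, then $z_{ij}\ge1$ for $i\ne j$, and (1) gives $\Phi\ge(a_1a_2)^{3/2}/4$ for every plan.

For continuity, fix $C$ and let $C'\to C$. Call a class *old* if it is non-empty in $C$, and *new* otherwise. Choose $\eta\to0$ so that $|a_i'/a_i-1|\le\eta$ for old classes. The new classes then have total mass at most $\eta$. We transfer a plan from either matrix to the other as follows.

* On old classes, multiply every $\alpha_{in}$ with $n\ge1$ and every $\beta^p_{i\ell}$ by $1-\sqrt\eta$. Put the rest of each old class at level $0$.
* If $q_0>1/2$, multiply $q_0$ by $1-\sqrt\eta$ too. Drop new classes from the samples, and refill each sample from the unused mass of old classes.
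* When transferring to $C'$, put the new classes at level $n_\eta=\lfloor\log_2(b_0/\sqrt\eta)\rfloor$, taking $M\geq n_\eta$.

The result is a plan, and $b$ increases by at most $\sqrt\eta$. On old classes, $z'\to z$, and the masses change in total by $O_\kappa(\sqrt\eta)+\sum_p\min\{\eta,q_p\}=o(1)$. So the terms involving only old classes increase by at most $o(1)$, uniformly in the plan and in $M$.

In any plan for $C'$, the terms involving new classes sum to at least
$$-2\eta-4\sum_p\varepsilon_p\min\{\eta,q_p\}=-o(1).$$
In the plan transferred to $C'$, they sum to at most $o(1)$. Indeed, $a'_kr'_k\le1$ for each new class $k$, and its terms carry total weight $O_\kappa((n_\eta+1)\lambda^{n_\eta})$. Hence $F(C')\to F(C)$. When there are no new classes, the argument works for each fixed $M$. ∎

The main work is the next proposition. Here $D^+$ is the upper right derivative at $t=0$, and $a_{\min}=\min_i a_i$.

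**Proposition B.2.** *There is $c>0$ such that the following holds for all large $M$ and all $C$ with no empty classes and $F_M(C)\le1$.*

(i) *Along $(1-t)C+t(E_{ij}+E_{ji})/2$, where $i\ne j$, we have $D^+F_M\le0$. If $|F_M(C)|\le0.1$, then $D^+F_M\le-ca_{\min}^2$.*

(ii) *Along $(1+t)C-tE_{ii}$, where $c_{ii}>0$, we have $D^+F_M\le[F_M(C)]_+-ca_{\min}^2$.*

We prove it in Appendices C–E. We now deduce the theorem.

**Well-definedness and continuity.** Each $S_k=\sum_ic_{ii}/\max\{a_i,1/k\}-1$ is continuous and at most $k$, so $H$ is continuous. If $F>0$, then $S>0$, and hence $H>0$. If $e=0$, then $F\le S=-1$. If $e=1$, then $F>0$. Thus both denominators in $h_*$ are positive, and both branches tend to $0$ where $F=0$.

**Properties 2–4, 6 and 7.** The same facts give maximal and minimal agreement. Constant baseline follows from $F(C_0)=0$. The construction ignores empty classes and the names of the classes.

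**Randomization monotonicity.** The sign of $h_*$ is that of $F$, and $F(C_t)=tF(C)$. Let $0<t<1$. Since $0<\sum_ia_i^2<1$, we have
$$e(C_t)>te(C),\qquad 1-e(C_t)>t(1-e(C)).$$
If $F<0$, then $|F|/e$ is therefore strictly smaller at $C_t$ than at $C$. If $F>0$, then $Q(C_t)\le Q(C)$. Also, $S_k(C_t)$ is affine in $t$ and $S_k(C_0)\le0$, so $H(C_t)\le tH(C)$. Hence $QH/(1-e)$ is strictly smaller at $C_t$.

**Monotonicity.** Consider a segment along which heterophilic edges are added or homophilic edges are removed, with $e<1$ in its interior. The set of non-empty classes is constant in the interior.

Define $Q_M$ from $F_M$ as $Q$ is defined from $F$. Proposition B.2 gives $D^+Q_M\le0$ at every interior point, and $D^+Q_M\le-ca_{\min}^2$ where $|Q_M|\le0.1$. In case (ii) this uses that $1-e$ is multiplied by $1+t$.

So $Q_M$ is non-increasing in the interior, and by continuity $Q$ is non-increasing on the closed segment. Moreover, $F$ cannot vanish on a non-degenerate compact interval in the interior. Otherwise, the monotone functions $Q_M$ would tend to $0$ uniformly there, while dropping by an amount bounded away from $0$.

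Now traverse the segment in the opposite direction, as in Property 5. The sign of $F$ never decreases, and $F$ vanishes at most once. Where $F<0$, the ratio $|F|/e$ strictly decreases because $e$ strictly increases. Where $F>0$, it suffices to show that $H/(1-e)$ strictly increases.

Removing heterophilic edges does not decrease any $S_k$, and it strictly decreases $1-e$. For adding homophilic edges to class $i$, use unnormalized entries with total $T$. Then $T(1-e)$ is constant, and
$$TS_k=\sum_j\min\{Ts_j,kc_{jj}\}-T.$$
This does not decrease, because none of $Ts_i-T$, $kc_{ii}-T$ and the terms with $j\neq i$ decreases. For large $k$ it equals $TS$, which strictly increases as $S>0$. ∎

## Appendix C. Optimal Plans

From now on, $C$ is as in Proposition B.2. We fix an optimal plan and write $F$ for $F_M(C)$. Put
$$d_n=\Pr(n_x=n),\qquad \delta_\ell=\Pr(n_x\ge\ell)\le2^{1-\ell}b,\qquad w_\ell=1-\delta_\ell,$$
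$$\pi_k^\ell=\mathbb E_y\,r_{ky}\mathbf 1[n_y\ge\ell],\qquad P_\ell=\mathbb E\,r_y\mathbf 1[n_y<\ell],\qquad P=\mathbb E\,\varphi_yr_y,$$
where $\ell\geq1$. Then $\sum_ka_k\pi_k^\ell=\delta_\ell$ and
$$Z_k^\ell=w_\ell r_k+2\pi_k^\ell+P_\ell-2.\tag{2}$$
Let $B=\frac12\mathbb E\,u_{xy}[-z_{xy}]_+$. We have
$$N=G+2B,\qquad B\le\min\{N,1-e\},\qquad G\ge(1-b)P-1.\tag{3}$$
Since $F\le1$, it follows that $G$, $N$ and $P$ are $O(1)$.

We drop the index $p$ when discussing one sample. Write $\rho_\ell$ for its prescribed mass of reach $\ell$, and put $\int f=\sum_{k,\ell}\beta_{k\ell}f_k$. A class *meets* the sample if it contributes positive mass to it. Consider the Lagrangian
$$\mathcal L=\Phi+\mu'(b-b_0)-\sum_p\varepsilon_p\sum_\ell\gamma^p_\ell\Big(\sum_k\beta^p_{k\ell}-\rho^p_\ell\Big),$$
and put $\mu=\Lambda N+\mu'$ and $\Gamma_p=\sum_\ell\rho^p_\ell\gamma_\ell^p$. The first lemma is a standard envelope argument (cf. [8]).

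**Lemma C.1.** *For each path in Proposition B.2, there are multipliers $\mu'\ge0$ and $\gamma^p_\ell$ with the following properties.*

1. *Each class $i$ uses only levels $n$ that minimize $\partial\mathcal L/\partial\alpha_{in}$.*
2. *In each sample, give reach $\ell$ the cost $Z_k^\ell-\gamma_\ell$, and give staying outside the cost $0$. Class $k$ uses only options of least cost.*
3. *$\Gamma_0\ge0$, with equality if $q_0>\varepsilon$.*
4. *$D^+F_M$ is at most the right derivative of $\mathcal L$ along the path, with $q_0$ and all proportions $\alpha_{kn}/a_k$ and $\beta^p_{k\ell}/a_k$ frozen.*

*Proof.* With slack variables, the constraints read $v\ge0$, $Av=g(t)$, where $g$ is affine. The signs of the $z_{kl}$ are constant for small $t>0$, so $\Phi$ is smooth in $(t,v)$ for small $t\ge0$.

Let $v^*$ be the optimal plan. Minimize $\nabla_v\Phi\cdot\xi$ subject to $A\xi=g'$ and to $\xi_k\ge0$ whenever $v_k^*=0$. This linear program is feasible because plans exist for $t>0$. It is bounded because $v^*$ is optimal. If $\xi$ solves it, then $v^*+t\xi$ is a plan for small $t$.

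Take a dual solution as the multipliers of all the constraints. The gradient in $v$ of the resulting Lagrangian is non-negative and vanishes on the support of $v^*$, which gives 1–3. By strong duality, $D^+F_M$ is at most its partial derivative in $t$. Varying $v$ within its support does not affect this derivative. Freezing the proportions is such a variation, and it keeps the class-mass constraints satisfied, which gives 4. ∎

**Lemma C.2.** *The quantity $\nu:=\mathbb E\,\varphi_x|r_x-1|+\mathbb E\min\{|r_x-1|,1\}+\mathbb E|r_{xy}-1|$ is $O(\sqrt N)$.*

*Proof.* If $N=0$, then $z=0$, which forces all $r_{ij}=1$. If $N>1$, use $\nu\le P+4$.

Otherwise, put $\eta=\sqrt N$, let $\ell$ be least with $\lambda^\ell<\eta$, and let $I=\{x:n_x<\ell\}$. Then $\delta_\ell\le\eta$ and $\mathbb E|z_{xy}|\mathbf 1[x,y\in I]\le2\eta$. By (2),
$$\mathbb E\,|w_\ell r_x+P_\ell-2|\,\mathbf 1[x\in I]\le4\eta.$$
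Without the absolute value, the left side equals $2w_\ell(P_\ell-1)$. Hence $P_\ell=1+O(\eta)$, and so $\mathbb E|r_x-1|\mathbf 1[x\in I]=O(\eta)$.

The identity $2(r_{xy}-1)=(r_x-1)+(r_y-1)-z_{xy}$ now bounds the third term of $\nu$ on $I\times I$. The other pairs contribute at most $4\delta_\ell$. Finally, averaging $r_y\le|z_{xy}|+2r_{xy}$ over atoms $x$ of level $0$ gives
$$(1-b)\,\mathbb E\,\varphi_yr_y\mathbf 1[y\notin I]\le2N+2\delta_\ell .$$
Together these bounds prove the lemma. ∎

For each sample, define
$$\tau_\ell=\gamma_\ell+2-P_\ell,\qquad \tau=\tau_L,\qquad X=\Gamma-R.$$
By (2), reach $\ell$ costs $w_\ell r_k+2\pi_k^\ell-\tau_\ell$. In particular, reach $L$ costs $r_k-\tau$. Put $\omega=\min\{b,N^{1/4}\}$.

**Lemma C.3.** *The following hold for sample $p$.*

(a) *If $\beta_{k\ell}>0$, then $w_\ell r_k\le\tau_\ell$; in particular, every $\tau_\ell\ge0$. If class $k$ is not entirely in the sample, then $r_k\ge\tau$. Also, $X\ge\mathbb E[\tau-r_x]_+$.*

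(b) *All $\tau_\ell$, and all $r_k$ for classes meeting the sample, are $O(1)$ if $p=0$ and $O(1/\kappa)$ if $p\geq1$.*

(c) *$\tau_\ell=\tau+\delta_\ell+O_*(0.8^p\omega)$ and $X=\int(\tau-r)+O_*(0.8^p\omega)$.*

*Proof.* (a) Compare the chosen option with staying outside and with reach $L$. For the last claim, note that $-X$ is the total cost.

(b) If $p\ge1$ or $q_0=\varepsilon$, then (a) gives $\tau(1-q_p-b)\le P$. Otherwise $\Gamma=0$, so $\sum_\ell\rho_\ell\tau_\ell\le2q_0$. Any class with $\beta_{k\ell}>0$ satisfies
$$w_\ell r_k-\tau_\ell\le\min\{0,r_k-\tau\}\le w_\ell(r_k-\tau).$$
Hence $\tau_\ell\ge w_\ell\tau$, and $\tau\le4$ in this case.

Now compare reaches $n$ and $n+1$, averaging over the mass of reach $n+1$. This gives $\tau_n-\tau_{n+1}\le2d_n/\rho_{n+1}$. Since $\rho_n\ge\varepsilon\kappa\lambda^{2n}$, we get $\tau_\ell\le\tau+O_*(b)$. The bound on $r_k$ follows from (a).

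(c) Put $\Delta_k^n=2(\pi_k^n-\pi_k^{n+1}-d_n)-d_n(r_k-1)$. Then reach $\ell$ costs
$$r_k+\delta_\ell+\sum_{n\ge\ell}\Delta_k^n-\tau_\ell.\tag{4}$$
By (b),
$$\int|r-1|=O_\kappa(\min\{q_p,\nu\}).\tag{5}$$
Hence $\int|\Delta^n|=O_\kappa(\min\{d_n,\nu\})=O_\kappa(2^{-n/2}\omega)$. Comparing reaches $n$ and $n+1$ in both directions gives
$$|\tau_n-\tau_{n+1}-d_n|\le\frac{\int|\Delta^n|}{\min\{\rho_n,\rho_{n+1}\}}=O_*(0.8^n\omega).$$
Summing over $n\ge\ell$ proves the first claim. Integrating (4) over the sample proves the second. ∎

**Lemma C.4.** *Every atom $x$ of positive mass and level $n\ge1$ satisfies*
$$\mu2^n\le O(\kappa)\big(\varphi_x(1+r_x)+\nu\big).$$

*Proof.* Comparing levels $n$ and $n-1$ in Lemma C.1 gives
$$\mu2^{n-1}\le\kappa\lambda^{n-1}\,\mathbb E_y(z_{xy}+\theta|z_{xy}|)\mathbf 1[n_y<n]+\sum_{p\le n}\varepsilon_p\sum_k\beta^p_{kn}z_{kx}.$$
For the first term, use $z_{xy}+\theta|z_{xy}|\le2(r_x+r_y)$ and $\lambda^{n-1}P_n\le\lambda^{n-1}+\nu$. For the second, use $\rho_n^p=O(\kappa\lambda^{2n})$ and Lemma C.3(b). Sample $0$ contributes $O(\kappa)\lambda^{2n}(1+r_x)$. The others contribute $O(\varepsilon n\lambda^{2n})(1+r_x)\le\kappa\lambda^n(1+r_x)$. ∎

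## Appendix D. Adding Heterophilic Edges

We prove Proposition B.2(i). Put $W_{xy}=u_{xy}(1+\theta\operatorname{sgn}z_{xy})$, with the signs taken at small $t>0$. With the proportions and $\theta$ frozen, $\Phi$ is a fixed linear combination of the quantities
$$a_ka_lz_{kl}=s_ka_l+s_la_k-2c_{kl}.\tag{6}$$
Along the path, $\dot s_i=-r_i/2$ and $\dot s_j=-r_j/2$, and the other $s_k$ are constant.

Draw $x$ from class $i$ and $x'$ from class $j$. Give each a level and a status in every sample, independently and in the proportions of the plan. Differentiating (6) and the constraint terms shows that $2\dot{\mathcal L}$ is the mean of $T=D(x,x')+D(x',x)$, where
$$D(x,x')=g+\mu(\psi_x-b)+\sum_p\varepsilon_p(U_p+V_p+X_p),$$
$$g=\mathbb E_yW_{xy}(r_y-r_x)-W_{xx'}-G-\theta N,\qquad V_p=\sum_{k}\sum_{\ell>n_x}\beta^p_{k\ell}(r_k-r_x).$$
Here $U_p=0$ if $x$ is outside sample $p$. If $x$ has reach $\ell$ in it, then
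$$U_p=2\cdot\mathbf 1[n_{x'}\ge\ell]-w_\ell r_x-\tau^p_\ell.$$
Write $U'_p$ for the same term with $x$ and $x'$ exchanged.

We show that $T\le0$ always. We also show that $T\le-c'\varphi_x\varphi_{x'}a_{\min}$ for a constant $c'>0$ when $|F|\le0.1$. Averaging and using (1) then proves (i). By symmetry, assume $n:=n_x\ge n_{x'}$, and put $\varphi=\lambda^n$.

**A general bound.** We have $\varphi_x/2\le\mathbb E_yW_{xy}\le2$ and $W_{xx'}\ge\varphi/2$. So Lemma C.2 gives
$$g\le2[1-r_x]_+-\tfrac12\varphi_x[r_x-1]_+-\tfrac12\varphi+O(\sqrt N),$$
and likewise for $x'$. By Lemma C.4, $\mu(\psi_x+\psi_{x'})\le O(\kappa)(\varphi(1+r_x)+\nu)$. By (5),
$$\sum_p\varepsilon_pV_p\le11[1-r_x]_++O_*(N^{1/4}).$$

Next, $\sum_p\varepsilon_pX_p=O_*(N^{1/4})$. Indeed, if $q_0>\varepsilon$, then $X_0=-R_0=O(\nu)$. In every other case, mass at least $\kappa$ is outside the sample and has $r\ge\tau$. Then $[\tau-1]_+=O_\kappa(\nu)$, and we apply Lemma C.3(c) and (5).

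Altogether,
$$T\le-\tfrac14\varphi(1+r_x)+13[1-r_x]_++13[1-r_{x'}]_++O_*(N^{1/4})+\sum_p\varepsilon_p(U_p+U'_p).\tag{7}$$
Since $\tau_\ell\ge0$, both $U_p$ and $U_p'$ are at most $2$, and they are at most $0$ for $p>n$.

Choose $K$ large and then $N_0$ small, both in terms of $\kappa$ and $\varepsilon$ only. There are three cases.

**Case 1: $n\ge1$ and $\mu2^n\ge K(n+1)$.** Lemma C.4 gives $\varphi(1+r_x)\ge K(n+1)-\nu$. The other terms of (7) sum to at most $O_*(n+1)$. So $T\le-1$.

**Case 2: Case 1 fails and $N\le N_0$.** Let $p^*$ be the largest $p\le L$ with $\lambda^{2p}\ge N^{1/8}$. It is as large as we wish when $N_0$ is small and $M$ is large.

We claim that $n\le p^*/10$. This is clear if $n=0$ or $p^*=L$. Otherwise $0<N2^n\le\mu2^n<K(n+1)$, so $n\le2\log_2(1/N)$. On the other hand,
$$p^*+1>\frac{\ln(1/N)}{16\ln(1/\lambda)},$$
which proves the claim for small $\kappa$. It follows that $\varphi\ge N^{1/160}$.

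For $p\le p^*$, combine $X\ge0$ with (5) and Lemma C.3(c). We obtain $\tau\ge1-\zeta$ and $\tau_\ell\ge1+\delta_\ell-\zeta$, where $0\le\zeta=O_*(N^{1/8})$. So if $x$ has reach $\ell$ in such a sample, then
$$U_p\le w_\ell(1-r_x)+\zeta-2\cdot\mathbf 1[p>n].$$
There are two possibilities for $x$, and the same two for $x'$.

* If $r_x\ge1-\zeta$, then $U_p\le2\zeta$ for all $p\le p^*$.
* If $r_x<1-\zeta$, then $x$ lies in every sample $p\le p^*$ by Lemma C.3(a). Hence $\sum_{p\ge1}U_p\le2n-0.9(p^*-n)\le-p^*/2$.

If both $x$ and $x'$ are of the first kind, (7) gives $T\le-\varphi/4+O_*(N^{1/9})\le-\varphi/8$. Otherwise, it gives $T\le O(1)-\varepsilon p^*/4\le-1$.

**Case 3: Case 1 fails and $N>N_0$.** Take $\Lambda\ge K/N_0$. Then $\mu\ge K$, so $n_x=n_{x'}=0$. We bound $D(x,x')$; the same bound holds for $D(x',x)$. By (3),
$$g\le(1+\theta)P-\tfrac12r_x-(1-\theta)-G-\theta N\le-\tfrac12r_x+\theta(2-2B)+O(b).$$
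Also $-\mu b\le-\theta N$. Lemma C.3(c) gives
$$U_p+V_p+X_p\le q_p(\tau^p-r_x)-\tau^p\,\mathbf 1[x\text{ is in sample }p]+O_*(0.8^pb).$$
If $x$ is in the sample, the main term here is at most $-(1-q_p)\tau^p$. If it is not, then $r_x\ge\tau^p$, so the main term is at most $0$ and $-r_x/4\le-\tau^p/4$. For large $\Lambda$, the $O_*(b)$ errors total at most $\theta N/4$. Therefore
$$D(x,x')\le-\tfrac14(1-q_0)\tau^0-\varepsilon\kappa\tau^1+\theta\big(2-2B-\tfrac34N\big).\tag{8}$$

If $\tau^1\ge0.01$, then (8) is at most $-\varepsilon\kappa/200$, and we are done.

Suppose $\tau^1<0.01$. The classes meeting sample $1$ then have $r\le0.02$, and their level-$0$ atoms have mass at least $\lambda^2-b\ge0.99$. Summing $-z_{xy}/2$ over pairs of these atoms gives $N\ge B\ge0.98-0.02$. The last term of (8) is thus at most $0$, and
$$D(x,x')\le-\tfrac14(1-q_0)\tau^0\le0.$$
It remains to check that $|F|\le0.1$ forces $\tau^0\ge0.01$ and $1-q_0\ge a_{\min}$.

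* Suppose $\tau^0<0.01$. Then all $\tau_\ell^0\le0.02$. Since $\sum_\ell\rho_\ell^0P_\ell=q_0\mathbb E\,\varphi_y^2r_y\le q_0P$, the inequality $\Gamma_0\ge0$ gives $P\ge1.98$. Hence $G\ge0.9$. Also $R_0\ge-X_0\ge-0.02$. So $F\ge0.7-O_\kappa(\varepsilon)>0.1$.
* Suppose $1-q_0<a_{\min}$. Then every class meets sample $0$, so all $r_k=O(1)$. Hence $\mathbb E\,r_y\le0.02+O(\kappa)$, and $F\le S=\mathbb E\,r_y-1<-0.1$.

This proves (i). ∎

## Appendix E. Removing Homophilic Edges

We prove Proposition B.2(ii). Let $-\mathcal D$ be the derivative of $\mathcal L$ in Lemma C.1. We must show that $\mathcal D+[F]_+\ge ca_{\min}^2$.

Let $\mathbb E'$ denote the part of $\mathbb E_y$ over atoms outside class $i$. Put
$$\sigma=1-a_i,\qquad v=\frac{1-s_i}{a_i},\qquad P'=\mathbb E'\varphi_yr_y,\qquad P'_\ell=\mathbb E'r_y\mathbf 1[n_y<\ell].$$
Call a class $k\ne i$ *low* if $r_k<0.7$. Let $\sigma_0$ be the total mass of the low classes, and put $\Xi=P'+\sigma_0=O(1)$. Using (1),
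$$\max\{\sigma-b,\ \tfrac12\sigma^{3/2}\}\le\mathbb E'\varphi_y\le P'/0.7+\sigma_0\le\Xi/0.7.\tag{9}$$

A bar denotes the average over atoms $x$ of class $i$. In each sample, put $f_\ell=\beta_{i\ell}/a_i$. Differentiating (6) gives
$$\mathcal D+F=\overline{\mathbb E'W_{xy}(v+r_y)}+\mu(\bar\psi-b)+\sum_p\varepsilon_pY_p,\tag{10}$$
where, for each sample,
$$Y=\sum_\ell f_\ell\,\mathbb E'(v+r_y)\mathbf 1[n_y<\ell]+\sum_{k\ne i,\,\ell}\beta_{k\ell}(v+r_k)\,\overline{\mathbf 1[n_x<\ell]}+\sum_\ell\gamma_\ell(\rho_\ell-f_\ell).$$
Dropping the middle sum gives
$$Y\ge\Gamma+\sum_\ell f_\ell\big((\sigma-b)v+P'_\ell-\gamma_\ell\big).\tag{11}$$
Note that $\Gamma_p\ge-2q_p$, since $\gamma_\ell\ge-2$.

**The price term.** As $z$ vanishes within class $i$,
$$\tfrac12\mathbb E\,u_{xy}[z_{xy}]_+\le P'+\mathbb E'\varphi_y\le O(P')+\sigma_0.\tag{12}$$
Also $B\le1-e\le2\sigma$, so $N=O(\Xi+\sigma)$. Lemma C.2 and (9) now give $\sigma\nu=O(\Xi)$. Since $\bar\psi-b=\sigma\bar\psi-\mathbb E'\psi_y$, Lemma C.4 yields
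$$\mu(\bar\psi-b)\ge\mu\sigma\bar\psi-O(\kappa)\Xi.\tag{13}$$

Fix a small $a_0>0$ depending only on $\kappa$. Again there are three cases.

**Case 1: $a_i<a_0$ and $s_i\le1/2$.** Here $v\ge1/(2a_i)$. By (1), the first term of (10) is at least $1/(8\sqrt{a_i})$. Since $\gamma_\ell-P_\ell'\le\tau_\ell=O(1/\kappa)$, (11) gives $Y_p\ge-2q_p$. So $\mathcal D+F\ge1$.

If instead $a_i<a_0$ and $s_i>1/2$, then $r_i>1/(2a_0)$. By Lemma C.3(b), class $i$ then meets no sample. We use this in both remaining cases.

**Case 2: $a_i<a_0$, $s_i>1/2$, and more than a $\kappa$-fraction of class $i$ has positive level.** Again $Y_p\ge-2q_p$. Pairing class $i$ with the level-$0$ atoms outside it gives
$$N\ge\bar\varphi\,\big(s_i(\sigma-b)-2a_i\big)\ge\bar\varphi/4.$$
We have $\bar\psi\ge\kappa$ and $\bar\varphi\ge(1+\bar\psi)^{-1/2}$, so $\bar\varphi\bar\psi\ge\kappa/2$. By (13), $\mathcal D+F\ge\Lambda\kappa/16-O(1)\ge1$.

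**Case 3: all other situations.** At most a $\kappa$-fraction of class $i$ has positive level; for $a_i\ge a_0$, this follows from $b_0\le\kappa a_0$. Also $f_\ell\le\rho_\ell/a_0$ in every sample.

Drop the first sum in $Y$, and use $a_if_\ell=\rho_\ell-\sum_{k\ne i}\beta_{k\ell}$. This gives
$$Y\ge J-\frac{\sigma\Gamma}{a_i},\qquad J:=\sum_{k\ne i,\,\ell}\beta_{k\ell}\Big(0.9r_k+\frac{\gamma_\ell}{a_i}\Big).\tag{14}$$

Consider sample $0$. By Lemma C.3(c), $\gamma_\ell=\tau+s_i-2+P'_\ell+O(\kappa)$. Moreover, $0\le\sum_\ell\rho_\ell P'_\ell\le q_0P'$. So part 3 of Lemma C.1 implies
$$\gamma^0_\ell\ge-P'-O(\kappa),\qquad \tau^0\ge1-P'-O(\kappa),\tag{15}$$
and, when $q_0>\varepsilon$,
$$\gamma^0_\ell\le P'_\ell+O(\kappa).\tag{16}$$

We claim that
$$\sum_p\varepsilon_p[\Gamma_p]_+\le\kappa\Xi,\qquad \sum_p\varepsilon_pY_p\ge-O(\sqrt\kappa)\,\Xi.\tag{17}$$
Call the samples $p\ge1$ *light*, and call sample $0$ light if $q_0=\varepsilon$. A sample that is not light has $\Gamma=0$. Summing geometric series gives
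$$\sum_{p\text{ light}}\varepsilon_p\sum_\ell\rho^p_\ell\lambda^{-\ell}=O_\kappa(\varepsilon).\tag{18}$$

*Proof of (17) for $\sigma>\kappa$.* By (9), $\Xi\ge\sigma/2>\kappa/2$. Since $P_\ell\le\lambda^{-\ell}P$, we have $|\gamma_\ell|=O_\kappa(\lambda^{-\ell})$. By (18) and $f_\ell\le\rho_\ell/a_0$, the light samples contribute at most $O_\kappa(\varepsilon)\le\kappa\Xi$ to the first sum, and at least $-\kappa\Xi$ to the second.

Suppose that sample $0$ is not light. If $\sigma>\sqrt\kappa$, then (11) and (16) give $Y_0\ge-O(\kappa)$. If $\sigma\le\sqrt\kappa$, then (14) and (15) give $Y_0\ge-O(\kappa)\sigma_0-2\sigma P'$. Both bounds are at least $-O(\sqrt\kappa)\Xi$.

*Proof of (17) for $\sigma\le\kappa$.* A light sample has mass at most $\lambda^2<a_i$, so part of class $i$ stays outside it. Hence
$$\gamma_\ell\le Z_i^\ell\le\lambda^{-\ell}\,\mathbb E'\varphi_y(r_i+r_y)=O(\lambda^{-\ell}\Xi).$$
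Together with (18), this proves the first inequality. By (15), $J_0\ge-O(\kappa)\Xi$. In view of (14) and the choice of $\varepsilon$, it remains to show that $\sum_{p\ge1}J_p\ge-O_\kappa(\Xi)$.

We have $r_i\ge s_i\ge1-2\sigma$ and $P_\ell\ge1-2\sigma-2\delta_\ell$. So by Lemma C.3, for every reach $\ell$ and every class $k$ meeting sample $p$,
$$\gamma^p_\ell\ge r_k-1-2\sigma-0.8^p\kappa.$$
We split the samples into two groups.

* If class $i$ meets sample $p$, take $k=i$. Only low classes can then contribute negatively to $J_p$, so $J_p\ge-O(\sigma+0.8^p)\min\{\sigma_0,q_p\}$. These bounds sum to at least $-O_\kappa(\sigma^{3/2}+\sigma_0)$, which is at least $-O_\kappa(\Xi)$ by (9).
* If it does not, the bracket in (14) is at least $-1.1$ for low classes and at least $0.3$ for the others. So $J_p\ge0.3q_p-1.4\min\{\sigma_0,q_p\}$. This is negative only when $q_p<5\sigma_0$, and those terms sum to at least $-O_\kappa(\sigma_0)$.

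This proves (17).

*Completing Case 3.* The first term of (10) is at least $0.9P'$. So (13) and (17) give
$$\mathcal D+F\ge0.9P'-O(\sqrt\kappa)\Xi.\tag{19}$$
Next we bound $F$ from above. By Lemma C.3(a) and (15),
$$R_p\le\Gamma_p\ \text{ for all }p,\qquad R_0\le\Gamma_0-(0.3-P'-O(\kappa))\sigma_0.$$
With (12), (17) and $\varepsilon_0=10$, this gives
$$F\le O(P')+1.1\sigma_0-3\sigma_0+O(\kappa)\Xi\le K'P'-\sigma_0$$
for an absolute constant $K'\ge2$. Hence $[-F]_+\ge(\sigma_0-K'P')/(2K')$. Adding this to (19) gives
$$\mathcal D+[F]_+\ge0.4P'+\frac{\sigma_0}{2K'}-O(\sqrt\kappa)\Xi\ge\frac{\Xi}{4K'}.$$
Finally, (9) gives $\Xi\ge\sigma^{3/2}/3\ge a_{\min}^2/3$. This proves (ii) and completes the proof of Theorem 5.1. ∎
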